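# Graphical Lasso on a Circuit Is Thresholding Followed by Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical lasso has been observed to select almost the same edges as thresholding when the data are the voltages of a noisy electrical circuit. This paper asks whether the matrix that it returns is itself a circuit. For the exact covariance matrix, the answer is yes for every circuit and every regularization coefficient. Consequently, graphical lasso never selects an edge that thresholding at the same level rejects, and thresholding the input beforehand does not change the solution. No condition on the topology, the conditioning or the gap around the threshold is needed. The inclusion of graphs persists under sampling error, with a tolerance that depends on the circuit only through a hitting time. We also characterize the circuits for which the two graphs coincide at every level. The results are specific to the usual penalty: unequal off-diagonal weights do not preserve circuits, and standardizing the voltages can destroy the inclusion.

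**Keywords:** Graphical Lasso, Thresholding, Electrical Circuits, M-Matrices, Maximum Principle

## 1. Introduction

Let $\Sigma$ be an $n\times n$ positive semidefinite matrix with positive diagonal, given as an estimate of a covariance matrix $\Sigma_*$. For a level $\lambda>0$, there are two common ways to extract a graph from $\Sigma$.

- *Thresholding* returns the graph $\mathcal H_\lambda$ of all pairs $i\ne j$ with $|\Sigma_{ij}|>\lambda$.
- *Graphical lasso* (Friedman et al., 2008) returns the support graph of the solution $S^{\rm opt}$ of

$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|+\sum_i d_iS_{ii}.\tag{1}$$

We allow any weights $d_i\ge0$. The two *standard versions* are $d_i\equiv\lambda$ and $d_i\equiv0$.

Sojoudi (2016) compared these methods on resistor-capacitor circuits driven by thermal noise and found that they nearly agree. In that model, $\Sigma_*^{-1}$ is the conductance matrix of the circuit, so it has nonpositive off-diagonal entries and nonnegative row sums. Problem (1) imposes neither property. This leads to our question: *when graphical lasso is given a circuit, does it return a circuit?* The question bears directly on thresholding, because a solution without negative conductances must be supported on $\mathcal H_\lambda$.

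For general $\Sigma$, the two graphs have the same connected components (Witten et al., 2011; Mazumder and Hastie, 2012). Existing comparisons of individual edges need further hypotheses. The conditions of Sojoudi (2016) involve the unknown solution. Those of Fattahi and Sojoudi (2019) and Zhang et al. (2018) involve only $\Sigma$, but they require a sign-consistent positive definite completion and a gap below the threshold, and are aimed at large $\lambda$.

More is known when the constraints $S_{ij}\le0$ are imposed explicitly, as in Slawski and Hein (2015). The graph of that estimator lies in the thresholded graph (Pavez et al., 2018; Lauritzen et al., 2019), and the problem decomposes along bridges (Wang et al., 2023). Pavez et al. remark that they know no counterpart of their inclusion for graphical lasso.

We prove that, on circuits, graphical lasso satisfies these sign constraints automatically along its whole regularization path. As in the primal-dual witness method (Ravikumar et al., 2011), we solve a restricted problem and then check the remaining optimality conditions. The new ingredient is a maximum principle that performs this check without any incoherence or smallness assumption.

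Section 2 contains the main results, and Section 3 gives two examples that mark their limits. Section 4 treats mesh and radial circuits. Section 5 concludes.

### 1.1 Notations and Definitions

The symbols $\le$ and $\ge$ are entrywise, whereas $\preceq$ is the semidefinite order. We write $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^T$, and $e_j$ for the standard basis vectors. The graph $\mathcal G(S)$ consists of the pairs $i\neq j$ with $S_{ij}\ne0$.

**Definition 1** *An M-matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. A circuit is an M-matrix $C$ with $g:=C\mathbf 1\ge0$.*

Here $-C_{ij}$ is the conductance between nodes $i$ and $j$, and $g_i$ is the conductance from $i$ to the ground. By positive definiteness, every component of $\mathcal G(C)$ has a node with $g_i>0$.

We use the following standard facts about an M-matrix $Q$ (Berman and Plemmons, 1994). Its principal submatrices and Schur complements are M-matrices. Moreover $Q^{-1}\ge0$, and $(Q^{-1})_{ij}>0$ exactly when $i$ and $j$ lie in the same component of $\mathcal G(Q)$.

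**Definition 2** *The hitting time of a circuit $C$ is $\tau=\max_i\sum_j(C^{-1})_{ij}C_{jj}$.*

This is the largest expected number of steps that the random walk with the given conductances needs to reach the ground. In particular, $\tau\ge1$.

## 2. Main Results

### 2.1 Optimality Conditions

Define
$$\Delta=\operatorname{diag}(\lambda+d_1,\dots,\lambda+d_n),\qquad A=\Sigma-\lambda J+\Delta .$$
On M-matrices, the objective of (1) equals $-\log\det S+\operatorname{trace}(AS)$. We call its minimization over M-matrices the *restricted problem*.

The last three terms of (1) have a positive sum at every nonzero $S\succeq0$, so by homogeneity their sum is at least a positive multiple of $\operatorname{trace}S$. The objective therefore has compact sublevel sets. Since it is strictly convex, both problems have unique solutions.

A matrix $S\succ0$ with inverse $W$ solves (1) if and only if, for all $i\ne j$,
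$$W_{ii}=\Sigma_{ii}+d_i,\qquad |W_{ij}-\Sigma_{ij}|\le\lambda,\qquad W_{ij}=\Sigma_{ij}+\lambda\operatorname{sign}(S_{ij})\ \text{ if }S_{ij}\ne0.\tag{2}$$
These conditions remain sufficient when $\Sigma$ is indefinite. An M-matrix $S$ with inverse $W$ solves the restricted problem if and only if
$$W\ge A,\quad\text{with equality on }\ \Omega:=\{(i,j):S_{ij}\ne0\}.\tag{3}$$
The set $\Omega$ contains the diagonal. In the rest of Section 2, the symbols $S$, $W$ and $\Omega$ refer to the solution of the restricted problem.

**Lemma 3** *Every edge of $\mathcal G(S)$ satisfies $\Sigma_{ij}>\lambda$. If $W_{ij}\le\Sigma_{ij}+\lambda$ for all $i\ne j$, then $S^{\rm opt}=S$.*

**Proof** On an edge we have $\Sigma_{ij}-\lambda=W_{ij}>0$. The stated upper bound is the only part of (2) that does not follow from (3). ∎

The first statement is the known inclusion for the sign-constrained estimator. Our task is to prove the upper bound on $W$.

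### 2.2 A Comparison Principle

We begin with the classical discrete maximum principle.

**Lemma 4** *Let $Q$ be an M-matrix and $T$ a set of indices. If $f\ge0$ on $T$ and $Qf\ge0$ outside $T$, then $f\ge0$.*

**Proof** Let $R$ be the complement of $T$. Then $Q_{RR}f_R=(Qf)_R-Q_{RT}f_T\ge0$, and $Q_{RR}^{-1}\ge0$. ∎

For instance, if $\Sigma_*^{-1}$ is a circuit, the choice $T=\{i\}$ and $f=(\Sigma_*)_{ii}\mathbf 1-\Sigma_*e_i$ gives
$$(\Sigma_*)_{ij}\le(\Sigma_*)_{ii}.\tag{4}$$

The key step is to apply Lemma 4 to the columns of $I-WK$, where $K$ is a second M-matrix. The unknown support $\Omega$ serves as the boundary.

**Lemma 5** *Let $K$ be any M-matrix, and put $F=I-WK$.*

*(a) $F\ge I-AK$ on $\Omega$.*

*(b) If $N\ge0$ is a matrix such that $F+WN\ge0$ on $\Omega$, then $F+WN\ge0$ everywhere.*

*(c) If $AK\le I$, then $W\le K^{-1}$ and $SK^{-1}\ge I$.*

**Proof** (a) Let $\Gamma=W-A\ge0$. For $(i,j)\in\Omega$ we have $\Gamma_{ij}=0$, so
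$$(\Gamma K)_{ij}=\sum_{l\ne j}\Gamma_{il}K_{lj}\le0.$$
Now use $F=I-AK-\Gamma K$.

(b) We have $S(F+WN)=S-K+N$. If $(i,j)\notin\Omega$, then $i\ne j$ and the $(i,j)$ entry of this matrix is $-K_{ij}+N_{ij}\ge0$. Apply Lemma 4 to column $j$ of $F+WN$, with $Q=S$ and $T=\{i:(i,j)\in\Omega\}$.

(c) Parts (a) and (b), with $N=0$, give $F\ge0$. Hence $K^{-1}-W=FK^{-1}\ge0$.

The matrix $WK$ is a product of two positive definite matrices, so its eigenvalues are positive. Thus the eigenvalues of $F$ are real and less than 1. By the Perron–Frobenius theorem, the spectral radius of $F$ is one of them. It follows that
$$K^{-1}S=(I-F)^{-1}=I+F+F^2+\cdots\ge I.$$
Transposing completes the proof. ∎

Given a circuit $C$ with $\Sigma_*=C^{-1}$, we will compare with
$$U=\Sigma_*+\Delta,\qquad K=U^{-1}.\tag{5}$$
This choice yields the identity
$$I-AK=(\lambda J-E)K,\qquad\text{where } E=\Sigma-\Sigma_*.\tag{6}$$
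The next lemma is a familiar closure property of inverse M-matrices (see Dellacherie et al., 2014).

**Lemma 6** *The matrix $K$ in (5) is a circuit with $K\mathbf 1>0$. Moreover, $K=CR$ for a matrix $R\ge0$.*

**Proof** Since $C+\Delta^{-1}$ is an M-matrix, $R=(C+\Delta^{-1})^{-1}\Delta^{-1}$ is nonnegative. We have $K=CR=\Delta^{-1}-\Delta^{-1}R$, so the off-diagonal entries of $K$ are nonpositive. Finally, $\mathbf 1^TK=g^TR>0$, because every component of $\mathcal G(C)$ has a node with $g_i>0$. ∎

### 2.3 Exact Covariance Matrices

**Theorem 7** *Let $\Sigma=C^{-1}$ for a circuit $C$. The following statements hold for every $\lambda>0$ and all $d_i\ge0$.*

*(a) $S^{\rm opt}$ is a circuit, and $S^{\rm opt}\mathbf 1>0$.*

*(b) $\mathcal G(S^{\rm opt})\subseteq\mathcal H_\lambda$.*

*(c) $\max\{\Sigma_{ij}-\lambda,0\}\le(S^{\rm opt})^{-1}_{ij}\le\Sigma_{ij}$ for all $i\ne j$.*

*(d) The solution of (1) is unchanged if the off-diagonal entries of $\Sigma$ outside $\mathcal H_\lambda$ are replaced by zero.*

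**Proof** Since $E=0$, identity (6) and Lemma 6 give $I-AK=\lambda JK\ge0$. Lemma 5(c) yields $W\le U$, so $W_{ij}\le\Sigma_{ij}$ for $i\ne j$. Lemma 3 now gives $S^{\rm opt}=S$ and statement (b). The lower bound in (c) follows from $W\ge A$ and $W\ge0$.

For (a), Lemmas 5(c) and 6 give
$$S\mathbf 1=(SK^{-1})(K\mathbf 1)\ge K\mathbf 1>0.$$

For (d), a pair outside $\mathcal H_\lambda$ has $S_{ij}=0$ and $0\le W_{ij}\le\Sigma_{ij}\le\lambda$. Hence (2) still holds when $\Sigma_{ij}$ is replaced by zero. ∎

Theorem 7 has three interpretations.

- Graphical lasso is a function of the thresholded matrix, and it can only delete edges from the thresholded graph.
- The first of the two equivalence conditions of Sojoudi (2016) asks that $S^{\rm opt}$ and its inverse have opposite signs on every edge. On circuits this always holds.
- For $d_i\equiv\lambda$, graphical lasso increases each effective resistance $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$ by an amount in $[2\lambda,4\lambda]$. The increase is exactly $4\lambda$ on the selected edges.

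No other choice of off-diagonal weights preserves circuits.

**Theorem 8** *Replace the penalty in (1) by $\sum_{i,j}\Lambda_{ij}|S_{ij}|$, where $\Lambda\ge0$ is symmetric with positive off-diagonal entries. The solution for $\Sigma=C^{-1}$ is a circuit for every circuit $C$ if and only if the off-diagonal entries of $\Lambda$ are all equal.*

**Proof** Sufficiency is Theorem 7. If the entries are not all equal, there are distinct $i,j,k$ with $\Lambda_{ij}<\Lambda_{kj}$. Let $B$ be obtained from $\Lambda$ by negating its diagonal. Let $C$ be the circuit on the complete graph with $g=e_j$, conductance $t$ between $i$ and $k$, and unit conductances on the other pairs. For large $t$,
$$(CBe_j)_i=\sum_{l\ne i}(-C_{il})(B_{ij}-B_{lj})<0.$$
Fix such a $t$ and consider the circuit $\varepsilon C$. For small $\varepsilon>0$, the matrix
$$(\varepsilon^{-1}C^{-1}-B)^{-1}=\varepsilon C+\varepsilon^2CBC+O(\varepsilon^3)$$
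is positive definite with negative off-diagonal entries. It therefore satisfies the weighted form of (2) and is the solution. Its $i$th row sum is $\varepsilon^2(CBe_j)_i+O(\varepsilon^3)$, which is negative. ∎

### 2.4 Sample Covariance Matrices

We now allow $\Sigma$ to be noisy and possibly singular. Part (a) of the next theorem applies even when only a few nodes are grounded.

**Theorem 9** *Let $C$ be a circuit with hitting time $\tau$, and suppose that every entry of $\Sigma-C^{-1}$ has magnitude at most $\eta$.*

*(a) If $\lambda\ge50\tau^2\eta$, then $S^{\rm opt}$ is an M-matrix and $\mathcal G(S^{\rm opt})\subseteq\mathcal H_\lambda$.*

*(b) If $\lambda g_j\ge2\eta C_{jj}$ for all $j$, then $S^{\rm opt}$ is a circuit, $\mathcal G(S^{\rm opt})\subseteq\mathcal H_\lambda$, and*
$$0\le(\Sigma_*)_{ij}-(S^{\rm opt})^{-1}_{ij}\le\min\{(\Sigma_*)_{ij},\,2\lambda\}\qquad(i\ne j).\tag{7}$$

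**Proof** (a) Let $b$ be the vector of diagonal entries of $K$. Since $K\preceq C$ and $K\preceq\Delta^{-1}$,
$$v:=Ub=\Sigma_*b+\Delta b\le(\tau+1)\mathbf 1\le2\tau\mathbf 1.\tag{8}$$
As $K$ is a circuit, $\sum_l|K_{lj}|\le2b_j$. For $(i,j)\in\Omega$, Lemma 5(a), identity (6) and condition (3) therefore give
$$F_{ij}\ge-2\eta b_j,\qquad U_{ij}=W_{ij}+\lambda-E_{ij}\ge\lambda-\eta.\tag{9}$$

Define $N_{ij}=6\eta b_ib_j$ on $\Omega$ and $N_{ij}=0$ elsewhere. We claim that
$$F+WN\ge0.\tag{10}$$
By Lemma 5(b), it suffices to check this on $\Omega$. In a row with $W_{ii}b_i\ge1/3$, it follows from (9), because $(WN)_{ij}\ge W_{ii}N_{ij}\ge2\eta b_j$.

Every node $i$ that has a neighbor $j$ in $\mathcal G(S)$ is of this kind. Indeed, (4) and (9) give $(\Sigma_*)_{ii}\ge U_{ij}\ge\lambda-\eta$, so $W_{ii}\ge\lambda-2\eta$. Consequently $U_{ii}\le W_{ii}+\lambda+\eta\le3W_{ii}$, while $b_i\ge1/U_{ii}$.

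A node with $W_{ii}b_i<1/3$ is therefore isolated. The only entry of $\Omega$ in its row is $(i,i)$, where $F_{ii}=1-W_{ii}b_i>0$. This proves (10).

Next, (8) and (9) imply
$$\sum_{j:(i,j)\in\Omega}b_j\le\frac{(Ub)_i}{\lambda-\eta}\le\frac{2\tau}{\lambda-\eta},\qquad\text{and hence}\qquad Nv\le\frac{24\tau^2\eta}{\lambda-\eta}\,b\le\frac b2.$$
Applying (10) to the nonnegative vector $v$ gives
$$0\le v-Wb+WNv\le v-\tfrac12Wb.$$
Thus $Wb\le4\tau\mathbf 1$. Since $N\le6\eta\,bb^T$, a second use of (10) gives
$$U-W=FU\ge-WNU\ge-6\eta\,(Wb)(Ub)^T\ge-48\tau^2\eta J.$$
Therefore $W_{ij}\le\Sigma_{ij}+49\tau^2\eta\le\Sigma_{ij}+\lambda$ for $i\ne j$, and Lemma 3 applies.

(b) We have $(EC)_{ij}\le2\eta C_{jj}\le\lambda g_j$. By (6) and Lemma 6,
$$I-AK=(\lambda\mathbf 1g^T-EC)R\ge0.$$
Lemma 5(c) gives $S\mathbf 1\ge K\mathbf 1>0$ and $W_{ij}\le(\Sigma_*)_{ij}$ for $i\ne j$. Since $g_j\le C_{jj}$, the hypothesis forces $\eta\le\lambda$, so Lemma 3 applies. The other inequality in (7) follows from $W\ge0$ and $W\ge A$. ∎

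Inequality (7) is the kind of entrywise bound that underlies the analysis of soft thresholding (Rothman et al., 2009). Here it holds for graphical lasso.

**Corollary 10** *Let $\Sigma=\frac1r\sum_{t=1}^rV_tV_t^T$, where the $V_t\sim\mathcal N(0,C^{-1})$ are independent. Let $\alpha\in(0,1)$ and $r>8\log(2n^2/\alpha)$. With probability at least $1-\alpha$, the conclusions of Theorem 9(a) hold simultaneously for all*
$$\lambda\ge50\,\tau^2\max_i(\Sigma_*)_{ii}\,\sqrt{\frac{8\log(2n^2/\alpha)}{r}}.$$

**Proof** Let $\varepsilon<1$ denote the square root. Apply the bound $\mathbb P(|\chi_r^2/r-1|>\varepsilon)\le2e^{-r\varepsilon^2/8}$ to the sample variances in the $n^2$ directions $e_i$ and $e_i\pm e_j$, $i<j$. By polarization, $|E_{ij}|\le\varepsilon\max_l(\Sigma_*)_{ll}$ for all $i,j$ with probability at least $1-\alpha$. ∎

### 2.5 Conditions for Equivalence

It remains to determine which edges survive the pruning. Define
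$$\sigma_j=\max_{l\ne j}\Sigma_{lj},\qquad\rho_i=\sum_{l\ne i}\frac{\max\{\Sigma_{il}-\lambda,0\}}{\Sigma_{ll}+d_l}.$$

**Theorem 11** *Assume the hypotheses of Theorem 7 or of either part of Theorem 9.*

*(a) $\mathcal G(S^{\rm opt})=\mathcal H_\lambda$ if and only if there is an M-matrix with support graph $\mathcal H_\lambda$ whose inverse agrees with $A$ on $\mathcal H_\lambda$ and on the diagonal.*

*(b) Every bridge of $\mathcal H_\lambda$ is selected. In particular, the two graphs coincide if $\mathcal H_\lambda$ is a forest.*

*(c) If $\Sigma=C^{-1}$, an edge $(i,j)$ of $\mathcal H_\lambda$ is selected whenever $\Sigma_{ij}=\sigma_j$ or $\Sigma_{ij}-\lambda>\rho_i(\sigma_j-\lambda)$.*

**Proof** In each setting, $S^{\rm opt}=S$ and no entry of $\Sigma$ is below $-\lambda$.

(a) If the graphs coincide, $S$ is such a matrix. Conversely, any such matrix has a nonnegative inverse, while $A_{ij}\le0$ for pairs outside $\mathcal H_\lambda$. It therefore satisfies (3) and equals $S$.

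(b) If a bridge $(i,j)$ were deleted, its endpoints would lie in different components of $\mathcal G(S)$. Then $W_{ij}=0<A_{ij}$, contradicting (3).

(c) Put $f_j=0$ and $f_l=\sigma_j-\lambda-W_{lj}$ for $l\ne j$. By (3), $f\ge0$ on the neighbors of $j$ in $\mathcal G(S)$. At every other $l\ne j$, we have $(Sf)_l=(\sigma_j-\lambda)(S\mathbf 1)_l\ge0$. Lemma 4 gives $W_{lj}\le\sigma_j-\lambda$ for all $l\ne j$.

Let $p_l=-S_{il}/S_{ii}\ge0$ for $l\ne i$. Row $i$ of $SW=I$ reads
$$W_{ik}=\sum_{l\ne i}p_lW_{lk}\qquad(k\ne i).$$
Hence $p_k\le W_{ik}/W_{kk}$, and (3) gives $\sum_lp_l\le\rho_i$. Also $\sum_lp_l<1$ by Theorem 7(a). If $S_{ij}=0$, then
$$\Sigma_{ij}-\lambda\le W_{ij}\le\Big(\sum_lp_l\Big)(\sigma_j-\lambda),$$
which contradicts either hypothesis. ∎

For $d_i\equiv0$, the criterion in (a) amounts to the completion and sign-consistency conditions of Fattahi and Sojoudi (2019, Theorem 1). On circuits, these two conditions are thus necessary and sufficient, and their gap condition can be dropped.

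**Theorem 12** *Let $\Sigma=C^{-1}$ for a circuit $C$, and consider either standard version of (1). Then $\mathcal G(S^{\rm opt})=\mathcal H_\lambda$ for every $\lambda>0$ if and only if*
$$\Sigma_{ij}\ge\min\{\Sigma_{ik},\Sigma_{kj}\}\quad\text{for all distinct }i,j,k.\tag{11}$$

**Proof** We use a theorem of Martínez et al. (1994); see also Nabben and Varga (1994). If a symmetric nonnegative matrix $X$ with positive diagonal satisfies (11) and $X_{ii}>X_{ij}$ for $j\ne i$, then $X$ is invertible and $X^{-1}$ is an M-matrix with $\mathcal G(X^{-1})=\mathcal G(X)$.

If (11) holds, then by (4) this theorem applies to $X_{ij}=\max\{A_{ij},0\}$. Theorem 11(a) gives equality of the graphs.

Conversely, suppose that $\Sigma_{ij}<\min\{\Sigma_{ik},\Sigma_{kj}\}$. The three nodes lie in one component of $\mathcal G(C)$, so $\Sigma_{ij}>0$. Apply Lemma 4 with $Q=S$, $T=\{k\}$ and $f=We_j-(W_{kj}/W_{kk})We_k$. For $0<\lambda<\Sigma_{ij}$, this gives the usual path-product bound
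$$W_{ij}\ge\frac{W_{ik}W_{kj}}{W_{kk}}\ge\frac{(\Sigma_{ik}-\lambda)(\Sigma_{kj}-\lambda)}{\Sigma_{kk}+\lambda}.$$
For $\lambda$ close enough to $\Sigma_{ij}$, the right side exceeds $\Sigma_{ij}-\lambda$. Then $S_{ij}=0$ by (3), although $(i,j)\in\mathcal H_\lambda$. ∎

## 3. Examples

Both examples apply to either standard version of (1). In this section, $S=S^{\rm opt}$ and $W=S^{-1}$. If a node $x$ has no neighbors in $\mathcal G(S)$ other than $h$ and $h'$, then $SW=I$ gives
$$(S_{xh},S_{xh'})=-S_{xx}\,(W_{xh},W_{xh'})\begin{pmatrix}W_{hh}&W_{hh'}\\W_{hh'}&W_{h'h'}\end{pmatrix}^{-1},\qquad S_{xx}\ge\frac1{W_{xx}}.\tag{12}$$
Eliminating $x$ by a Schur complement lowers the $(h,h')$ entry by $S_{xh}S_{xh'}/S_{xx}$.

**Example 1 (standardization).** We construct a circuit whose exact *correlation* matrix has $\mathcal G(S^{\rm opt})\not\subseteq\mathcal H_\lambda$. Hence the row-sum condition in Definition 1 cannot be omitted.

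Any M-matrix $Q$ becomes a circuit after scaling on both sides by $\operatorname{diag}(Q^{-1}\mathbf 1)$, and this scaling preserves correlations. It is therefore enough to construct a Gaussian vector whose precision matrix is an M-matrix.

Let $p$ be a large integer, $\delta=1/(4p)$ and $a=\sqrt{2\delta}$. Join two nodes $u,v$ by $p$ paths $u,y_k,q_k,z_k,v$. Let the precision matrix have entries $-a$ on the edges, $3/2$ on the diagonal at $u$ and $v$, and $1$ on the rest of the diagonal. The block of each triple $(y_k,q_k,z_k)$ has inverse
$$\frac1{1-2a^2}\begin{pmatrix}1-a^2&a&a^2\\a&1&a\\a^2&a&1-a^2\end{pmatrix}.$$
The Schur complement on $\{u,v\}$ has diagonal entries $1+O(\delta)$ and off-diagonal entry $-\delta(1+O(\delta))$, so the matrix is positive definite. Conditioning on $(u,v)$ shows that all variances are $1+O(\delta)$. Adjacent nodes have covariance $a(1+O(\delta))$, and all other covariances are $O(\delta)$.

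Give each $y_k$ and each $z_k$ a family of $m>60/\delta^2$ leaves. Each leaf equals $\sqrt\delta$ times its parent plus an independent standard normal variable. Then discard all $y_k$ and $z_k$. Both steps preserve the M-matrix property.

Call $u,v,q_1,\dots,q_p$ the *hubs*. The hubs of a leaf are the two hubs that were adjacent to its parent. Up to factors $1+O(\delta)$ that do not depend on $m$, the correlations are as follows.

| Pair | Correlation |
|---|---|
| $(u,q_k)$ and $(v,q_k)$ | $2\delta$ |
| a leaf and one of its two hubs | $\sqrt2\,\delta$ |
| $(u,v)$, or two leaves of one family | $\delta$ |
| $(q_k,q_l)$ | $O(\delta^2)$ |
| any other pair | $O(\delta^{3/2})$ |

Take $\lambda=1.2\,\delta$, so that $\mathcal H_\lambda$ consists of the first two rows. Suppose that $\mathcal G(S)\subseteq\mathcal H_\lambda$.

By (2), the entries of $W$ between a leaf and its hubs lie in $[\delta/5,3\delta]$. By (12), eliminating a leaf then lowers the entry between its hubs by at least $\delta^2/30$. Eliminating all leaves produces a matrix $S'$, which is the inverse of the hub block of $W$.

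That block has diagonal entries at least 1. Its off-diagonal part among the $q_k$ has operator norm at most $p(\lambda+O(\delta^2))=0.3+O(\delta)$. Its remaining off-diagonal part has norm $O(\sqrt\delta)$. Thus $S'\preceq2I$, and
$$S_{uq_k}\ge-2+m\delta^2/30>0.$$
Likewise $S_{vq_k}>0$. By (2), both $W_{uq_k}$ and $W_{vq_k}$ equal $3.2\,\delta(1+O(\delta))$.

In $\mathcal G(S')$, each $q_k$ has no neighbors other than $u$ and $v$, and $S'_{uv}=0$. Eliminating the $q_k$ and applying (12) to $S'$ gives
$$W_{uv}\ge p\,(3.2\,\delta)^2(1-O(\delta))=2.56\,\delta\,(1-O(\delta)).$$
But (2) requires $W_{uv}\le2.2\,\delta(1+O(\delta))$. This is a contradiction for large $p$.

**Example 2 (dependence on the hitting time).** Let $\lambda=0.01$, $m\ge200$, $n=m+2$ and $\Sigma_*=I+\lambda J$. The inverse of $\Sigma_*$ is a circuit with $m\lambda/2\le\tau\le2m\lambda$. Obtain $\Sigma$ by adding
$$\eta=\sqrt{3\lambda/m}\le\lambda\sqrt{6/\tau}$$
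to all entries between $\{1,2\}$ and $\{3,\dots,n\}$. The perturbation has norm $\sqrt{6\lambda}<1$, so $\Sigma\succ0$.

Suppose that $S$ is an M-matrix. By Lemma 3 and (3), its graph is a nonempty subgraph of the complete bipartite graph $\mathcal H_\lambda$. By uniqueness and symmetry, it is all of $\mathcal H_\lambda$. Hence $W_{1x}=W_{2x}=\eta$ for $x\ge3$.

Let $w\in[1,1.02]$ be the common diagonal entry of $W$. By (2), we have $0\le W_{12}\le2\lambda$. Eliminating the nodes $x\ge3$ and using (12) gives
$$W_{12}=m\eta^2S_{33}\,\frac{w-W_{12}}{w+W_{12}}>2.8\,\lambda,$$
a contradiction. So the factor $\tau^2$ in Theorem 9(a) cannot be replaced by anything of smaller order than $\sqrt\tau$.

## 4. Case Study on Mesh and Radial Circuits

Let $C=L+\gamma I$, where $\gamma>0$ and $L$ is the Laplacian of a connected edge-transitive graph that is not complete. The periodic square mesh is an example. All edges have the same covariance $\sigma$.

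The largest off-diagonal entry of $\Sigma=C^{-1}$ cannot occur at a nonadjacent pair $(i,j)$, because
$$\Sigma_{ij}=\frac1{\deg(i)+\gamma}\sum_{l\sim i}\Sigma_{lj}$$
and the weights sum to less than 1. Hence the largest covariance $\sigma'$ of a nonadjacent pair is smaller than $\sigma$. Thresholding recovers the wiring exactly for $\lambda\in[\sigma',\sigma)$. By Theorems 7(b) and 11(c), graphical lasso recovers it on this entire interval, however weak the grounding $\gamma$ is. The interval includes $\lambda=\sigma'$, where the gap below the threshold is zero.

Now let $\mathcal G(C)$ be a tree grounded at a single node. Then $\Sigma_{ij}$ is the total resistance shared by the paths from $i$ and $j$ to the ground, so (11) holds. By Theorem 12, graphical lasso and thresholding return the same graph for every $\lambda$. By (11), this graph is always a disjoint union of cliques. The two methods thus agree perfectly, but for $n\ge3$ neither ever returns the tree.

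## 5. Conclusions

Graphical lasso maps the covariance matrix of any circuit to another circuit, for every regularization coefficient. Its solution depends only on the thresholded matrix, and its graph is a subgraph of the thresholded graph. The inclusion is stable under entrywise errors of order $\lambda/\tau^2$, so at a fixed level it holds with logarithmically many samples when the hitting time and the variances are bounded.

The sample bound is not sharp enough to cover the 99-sample experiment of Sojoudi (2016). The best exponent of $\tau$ in Theorem 9(a) lies between $1/2$ and $2$, and we have not determined it.
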